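\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\one}{\bm 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\Bx}{Box}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{The sketch length of noise-robust $\ell_1$-minimization\\ with sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we want to recover $\delta n$-sparse vectors in $\R^n$ from noisy measurements by $\ell_1$-minimization, using a matrix with entries in $[-1,1]$ and at most $d$ nonzeros per column. Bhattacharyya and Nair do this explicitly with $d=O(\log(1/\delta))$ and $O(\sqrt\delta\log(1/\delta)\cdot n)$ rows. We ask how few rows any such matrix can have.

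We show that for a large constant $d$, small $\delta\ge n^{-1/2}$ and bounded noise amplification, the answer is $\delta^{1-(3\pm o_d(1))/d}\cdot n$. The upper bound comes from random expanders. Our contribution is the lower bound, which assumes nothing about the structure of the matrix. An inefficient decoder needs only $\delta^{1-(2+o_d(1))/d}\cdot n$ rows, so in this regime $\ell_1$-minimization loses a power of $1/\delta$ however the matrix is designed. The same exponent is optimal for worst-case linear programming decoding of binary codes with column weight $d$.
\end{abstract}

\section{Introduction}

\subsection{Background}

In sparse recovery, a vector $\x\in\R^n$ with few large entries is stored as a short \emph{sketch} $A\x$, where $A$ is an $m$-by-$n$ matrix. The sketch length $m$ is the storage cost. The largest number $d$ of nonzeros in a column is the cost of updating one coordinate of $\x$. We study the trade-off between them.

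Write $\sigma_s(\x)$ for the $\ell_1$ distance from $\x$ to the set of vectors with at most $s$ nonzeros. We use the formulation of \cite{BN14}, with non-strict noise constraints so that minimizers exist.

\begin{definition}[Approximate Sparse Recovery]
A decoder solves the \emph{$(C_1,C_2)$-approximate sparse recovery} problem for $A$ with sparsity $s$ if the following holds for all $\x\in\R^n$ and $\eta\ge0$. Given $\eta$ and any $\bm w$ with $\|\bm w-A\x\|_1\le\eta$, it returns $\z$ with
\[
\|\z-\x\|_1\le C_1\cdot\sigma_s(\x)+C_2\cdot\eta .
\]
\end{definition}

The standard decoder is \emph{$\ell_1$-minimization}, or basis pursuit:
\begin{equation}\tag{P1}\label{P1}
\min\|\z\|_1\qquad\text{subject to}\qquad\|\bm w-A\z\|_1\le\eta .
\end{equation}
Put $\delta=s/n$. If $d$ may be of order $\log(1/\delta)$, then \eqref{P1} works with $m=O(\delta\log(1/\delta)n)$ \cite{BGI08}, and no decoder with constant $C_1$ does better by more than a constant factor \cite{DIPW10}. For constant $\delta$, Bhattacharyya and Nair \cite{BN14} gave an explicit binary matrix with this column sparsity and $m=O(\sqrt\delta\log(1/\delta)n)$.

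For smaller $d$, the closest lower bound that we know is due to Nachin \cite{Nac10} (see \cite[Theorem 5]{IR13}). He showed that a matrix which nearly preserves the $\ell_1$ norm of sparse vectors has $m\ge d\,\delta^{1-c/d}n$, for some absolute $c>0$. When $d$ is fixed, the value of $c$ determines the power of $\delta$. We find the best value for $\ell_1$-minimization as $d$ grows.

\subsection{Our result}

The table lists bounds for sparsity $\delta n$. It omits factors that depend only on $d$ and $\eps$, where $\eps>0$ is any small constant.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Source & Sketch length & Column sparsity & Decoder\\
\hline
\cite{BN14} (explicit) & $\le\sqrt\delta\log(1/\delta)\cdot n$ & $O(\log(1/\delta))$ & \eqref{P1}\\
random expanders & $\le\delta^{1-(2+\eps)/d}\cdot n$ & $d\ge3$ & exhaustive search\\
random expanders & $\le\delta^{1-(3+\eps)/d}\cdot n$ & $d\ge4$ & \eqref{P1}\\
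\hline
Theorem \ref{main} & $\ge\delta^{1-(3-\eps)/d}\cdot n$ & $d\ge d_0(\eps)$ & \eqref{P1}, $C_2$ bounded\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{main}
For every $\eps\in(0,1)$ and every $d\ge d_0(\eps)$ there is $c>0$ with the following property. Let $\sqrt n\le s\le cn$, and suppose that
\begin{itemize}
\item $A\in[-1,1]^{m\times n}$ has at most $d$ nonzeros in each column, and
\item $\ell_1$-minimization solves the $(C_1,C_2)$-approximate sparse recovery problem for $A$ with sparsity $s$, where $C_1$ is arbitrary and $C_2\le(n/s)^c$.
\end{itemize}
Then $m\ge s\,(n/s)^{(3-\eps)/d}$.
\end{theorem}

The bound on the entries only fixes the scale on which noise is measured. The two expander rows of the table follow from known arguments, which we recall in Section \ref{sec:nsp}.

\begin{proposition}\label{upper}
Fix $d$ and a real $b$ with $1\le b<d/2$. For all $1\le s\le n$ there is a binary matrix with $d$ ones per column and $O(s(n/s)^{1/b})$ rows for which some decoder solves the $(C_1,C_2)$-approximate sparse recovery problem with sparsity $s$. If $b<d/3$, then $\ell_1$-minimization does so. All constants depend only on $b$ and $d$.
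\end{proposition}

For instance, seven ones per column give $O(\delta^{5/9}n)$ rows, so both parameters of \cite{BN14} can be improved if explicitness is dropped. Theorem \ref{main} says where such improvements end. To reach sketch length $\delta^{1-\theta}n$ for all small $\delta$ with bounded $C_2$, $\ell_1$-minimization needs $(3+o(1))/\theta$ nonzeros per column as $\theta\to0$, and this many suffice. Another decoder succeeds with $(2+o(1))/\theta$.

\subsection{Relation to Coding Theory and Expander Graphs}

A binary matrix $H$ is also the parity check matrix of a code. The counterpart of \eqref{P1} is then the LP decoder of Feldman, Wainwright and Karger \cite{FWK05}. For this decoder we need no hypothesis resembling the bound on $C_2$.

\begin{theorem}\label{codes}
For every $\eps\in(0,1)$ and every $d\ge d_1(\eps)$ there is $c>0$ with the following property. Let $\sqrt n\le s\le cn$, and let $H\in\{0,1\}^{m\times n}$ have at most $d$ ones per column. If the LP decoder of $H$ corrects every pattern of at most $s$ bit flips, then $m\ge s\,(n/s)^{(3-\eps)/d}$.
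\end{theorem}

The constants $2$ and $3$ correspond to two familiar expansion thresholds. Expansion by a factor above $d/2$ gives large minimum distance. The resulting exponent $2/d$ is optimal for binary codes, up to logarithmic factors, by the hypergraph Moore bound. Guruswami, Kothari and Manohar \cite{GKM22} proved that bound with logarithmic losses, which were removed in \cite{BKN26,SH26}.

Expansion by a factor above $(2d+1)/3$ lets the LP decoder correct a number of errors proportional to the size of the expanding sets \cite{FMS07}, and Viderman \cite{Vid13} lowered this factor to $2d/3$. Random expanders therefore match Theorem \ref{codes}. Earlier limits on LP decoding, such as the bound of Vontobel and Koetter \cite{VK06} by the reciprocal of the row weight, do not reach the exponent $2/d$. So, as far as we know, the right constant had only been located between $2$ and $3$.

Here is why it is $3$. Divide the $d$ positions in a column into thirds. If $n/s$ is much larger than $(m/s)^{d/3}$, then many $s$-sets of columns look identical on any one third. Alternating between two of the thirds produces a sparse $\y$ whose measurements cancel on both. This step is modelled on the splitting argument of Naor and Verstra\"ete \cite{NV08} and the Kikuchi graphs of \cite{GKM22}. On the last third, we imitate $\y$ by a diffuse vector $\z$ of slightly smaller $\ell_1$ norm, whose other measurements average out. Then \eqref{P1} prefers $\z$ to $\y$.

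In an arbitrary matrix the positions can be correlated, and then the averaging fails. The main new step is to show that, after discarding columns, these correlations are governed by a metric of linear growth. This lets us find a third that is almost independent of each remaining position.

\subsection{On the assumptions}

We do not determine the exponent for any particular small $d$, and our $d_0(\eps)$ is very large. We also leave open whether Theorem \ref{main} holds for noiseless recovery, or for $s$ much smaller than $\sqrt n$. The regime of \cite{BN14}, where $\delta$ is a small constant and $n$ grows, is covered. The matrices that match our bounds are not explicit.

\section{Preliminaries}

\subsection{Basic notions}

We write $\one_P$ for the indicator vector of $P$, $\bar S$ for the complement of $S$, and $\x_S$ for $\x$ with the entries outside $S$ set to zero. We abbreviate $U\cup\{j\}$ to $U+j$ and $U\setminus\{j\}$ to $U-j$.

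Let $N_i$ be the support of row $i$ of a binary matrix $H$. The \emph{fundamental cone} of $H$ consists of all $\bm f\ge0$ such that
\begin{equation}\label{cone}
\sum_{e'\in N_i-e}f_{e'}-f_e\ge0\qquad\text{for all $i$ and all $e\in N_i$.}
\end{equation}
It is the conic hull of the polytope over which the LP decoder optimizes \cite[Lemma 7]{DSV12}. When the bits in $S$ of the zero codeword are flipped, the decoder minimizes $\|\bm f_{\bar S}\|_1-\|\bm f_S\|_1$. So it fails if this quantity is negative somewhere on the cone.

\subsection{Dilworth Truncation}

Let $h$ be a nonnegative monotone function on the nonempty subsets of a finite set $V$. Call $h$ \emph{admissible} if $h(\{j\})\le1$ for all $j$, and $h(I)+h(J)\ge h(I\cup J)+h(I\cap J)$ whenever $I\cap J\ne\emptyset$. Its \emph{Dilworth truncation} is
\[
r(U)=\min\Big\{\sum_{J\in\mathcal P}h(J):\mathcal P\text{ is a partition of }U\Big\},\qquad r(\emptyset)=0 .
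\]
Clearly $r$ is monotone and $r(U)\le|U|$. It is a classical theorem that $r$ is submodular on all pairs of subsets of $V$; see \cite{Lov83} or \cite[Chapters 48--49]{Sch03}. Thus $r(W\mid U):=r(W\cup U)-r(U)$ is nonincreasing in $U$.

Suppose that $j\notin U$, and let $J$ be the part containing $j$ in an optimal partition of $U+j$. Then
\begin{equation}\label{part}
r(j\mid U)\ \ge\ h(J)-r(J-j)\ \ge\ r(j\mid J-j),
\end{equation}
because $r(U+j)=h(J)+r(U\setminus J)$, while $r(U)\le r(J-j)+r(U\setminus J)$ and $r(J)\le h(J)$.

Define
\[
\dist(i,j)=h(\{i,j\})-\min\{h(\{i\}),h(\{j\})\}.
\]
This is a pseudometric, since $h(\{i,j\})+h(\{l\})\le h(\{i,l\})+h(\{l,j\})$. Let $B(j,t)$ be the closed ball of radius $t$, and let $B(W,t)=\bigcup_{j\in W}B(j,t)$. Every set $J$ has diameter at most $h(J)$. A part $J$ of an optimal partition has $h(J)\le|J|$, since otherwise we could split it into singletons.

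\subsection{Robust Null Space Property}\label{sec:nsp}

Suppose that $\|\x_S\|_1\le\rho\|\x_{\bar S}\|_1+\tau\|A\x\|_1$ for all $\x$ and all $|S|\le s$, where $\rho<1$. Then \eqref{P1} solves the recovery problem with $C_1=2(1+\rho)/(1-\rho)$ and $C_2=4\tau/(1-\rho)$ \cite[Theorem 4.19]{FR13}. We combine this fact with an inequality of \cite{BGI08} and a closure argument in the style of \cite{FMS07}.

\begin{proof}[Proof of Proposition \ref{upper}]
Let $K\ge2$ be a constant. Split the rows into $d$ equal blocks, and give each column a random one in each block. The probability that some $t$ columns meet fewer than $(d-b)t$ rows is at most $\binom nt2^{dt}(td/m)^{bt}$. For a suitable $m=O(s(n/s)^{1/b})$, this is at most $3^{-t}$ for all $t\le Ks$. Fix a matrix with no such set of at most $Ks$ columns.

Let $\x$ be $Ks$-sparse, and order its support by decreasing $|x_e|$. Among the first $t$ columns, at most $bt$ ones are not the first in their row. By summation by parts, such ones carry total weight at most $b\|\x\|_1$. Hence
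\[
\|A\x\|_1\ge(d-2b)\|\x\|_1 .
\]
For an arbitrary signal $\x$, it follows that an $s$-sparse $\z$ minimizing $\|\bm w-A\z\|_1$ has error at most $\sigma_s(\x)+2(\eta+d\sigma_s(\x))/(d-2b)$.

If $b<d/3$, take $K=1+d/(d-3b)$. Given $|S|\le s$, repeatedly add a column with more than $d/3$ ones in the rows already met. After $t$ additions, expansion gives $(d-b)(|S|+t)\le d|S|+2dt/3$. So the process stops at a set $S'$ of size at most $(K-1)s$. Looking only at the rows that $S'$ meets, we get
\[
(d-2b)\|\x_{S'}\|_1\le\|A\x\|_1+\tfrac d3\|\x_{\overline{S'}}\|_1
\]
for every $\x$. This gives the property above with $\rho=d/(3d-6b)<1$.
\end{proof}

\section{Proof of Main Result}

Both lower bounds follow from the next theorem. Asymptotic notation refers to a sequence of matrices with $\eps$ and $d$ fixed. All estimates are uniform over the sets of columns that appear in them.

\begin{theorem}\label{core}
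Let $\eps\in(0,1)$ and $d\ge d_0(\eps)$. Consider a sequence of matrices $A\in[-1,1]^{m\times n}$ with at most $d$ nonzeros per column, together with integers $s$ and $M$, such that
\[
D:=n/s\to\infty,\qquad s\ge D,\qquad m\le sD^{(3-\eps)/d},\qquad M\to\infty,\qquad M=D^{o(1)}.
\]
Along a subsequence, there are an $s$-sparse $\y\in\R^n$ and a vector $\z\in\R^n$ with
\[
\|\y\|_1-\|\z\|_1\ge1,\qquad\|A(\y-\z)\|_1=O(1/M),\qquad\|\y-\z\|_\infty\le D^{1/d}/s .
\]
\end{theorem}

Put $\gamma=\eps/6$, $\alpha=\gamma/8$, $Q=D^{3(1-\gamma)/d}$ and $k=\lceil sQ^{-\gamma}\rceil$. We assume $d\ge36/\gamma$. The hypotheses give
\begin{equation}\label{params}
m\le kQ,\qquad Q^{(1+\gamma)d/3}\le n/k\le Q^d,\qquad k\ge Q^{d/3}.
\end{equation}

List column $e$ as $d$ pairs (row, value), padding with zero values if needed. If its $j$th pair is $(i,a)$, its \emph{label} in \emph{position} $j$ is $v_j(e)=(i,\lfloor Ma\rfloor)$. Each position has at most $kQ^{1+o(1)}$ labels. For $J\subseteq[d]$, let $v_J(e)=(v_j(e))_{j\in J}$.

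Let $\pi_j\x$ be the vector, indexed by labels, whose entry at $u$ is $\sum_{e:v_j(e)=u}x_e$. Rounding the values gives
\begin{equation}\label{round}
\|A\x\|_1\le\sum_{j=1}^d\|\pi_j\x\|_1+\frac dM\|\x\|_1 .
\end{equation}
From now on we work with the labels only.

\subsection{Choosing the columns}

For nonempty $E\subseteq[n]$, call position $j$ \emph{live} if $|v_j(E)|>k$, and \emph{dead} otherwise. Let $E^*$ maximize
\[
\Phi(E)=3\log_Q(|E|/k)-\#\{\text{live positions of }E\}.
\]

We make $E^*$ nearly uniform by dyadic pigeonholing, in the spirit of \cite{ANS07}. For $e\in E^*$, let $f_J(e)$ count the $e'\in E^*$ with $v_J(e')=v_J(e)$. For each nonempty $J$, record either that $f_J(e)\ge n/k$, or else the value $\lfloor\log_2f_J(e)\rfloor$. There are $Q^{o(1)}$ possible records. Let $E$ be the set of columns with the most common record, and let $V$ be its set of live positions. Then $\Phi(E)\ge\Phi(E^*)-o(1)$.

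If $f_J\ge n/k$ on $E$, then $|v_J(E)|\le k$. This cannot happen for nonempty $J\subseteq V$. For such $J$, the function $f_J$ therefore varies by at most a factor $2$ on $E$. So every fibre of $v_J$ on $E$ has size at most $2|E^*|/|v_J(E)|$.

Pass to a subsequence on which $V$ is fixed and, for constants $L$ and $h(J)$,
\[
|E|=kQ^{L+o(1)},\qquad|v_J(E)|=kQ^{h(J)+o(1)}\quad(\emptyset\ne J\subseteq V).
\]
Then
\begin{equation}\label{fibre}
\text{every fibre of $v_J$ on $E$ has size at most }Q^{L-h(J)+o(1)} .
\end{equation}
Hence, for uniform $e\in E$, the entropy of $v_J(e)$ is $\log k+(h(J)+o(1))\log Q$. Entropy is submodular, so $h$ is admissible. Let $r$ be its Dilworth truncation. Since $\Phi([n])\ge\gamma d$ by \eqref{params}, we also have
\begin{equation}\label{slack}
L\ge|V|/3+\gamma d/3 .
\end{equation}

\begin{lemma}[Linear growth]\label{growth}
For all $j\in V$ and $t\ge0$, we have $|B(j,t)|\le3(t+1)$.
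\end{lemma}

\begin{proof}
We may assume $t<d/3$. Fix $t'\in(t,d/3)$. Discard a label of position $j$ if, for some $i\in B(j,t)$, it occurs together with more than $Q^{t'}$ labels of position $i$. Since $h(\{i,j\})\le h(\{j\})+t$, we discard at most $kQ^{h(\{j\})+t-t'+o(1)}$ labels. By \eqref{fibre}, they occur in $o(|E|)$ columns.

Of the other labels, keep the $\lfloor kQ^{-t'}\rfloor\ge1$ most frequent, or all of them if there are fewer. The columns carrying these labels form a set $E'$ with $|E'|\ge|E|Q^{-1-t'-o(1)}$. Every position in $B(j,t)$ is dead in $E'$. Therefore
\[
\Phi(E^*)\ge\Phi(E')\ge\Phi(E)-3(1+t')+|B(j,t)|-o(1).
\]
Take the limit, and then let $t'$ decrease to $t$.
\end{proof}

\subsection{Choosing the positions}

We next find a third $G$ of the live positions that is almost independent of each other position, after conditioning on a small set $Z$. Removing correlations by conditioning is a familiar idea (see, e.g., \cite{RT12}). Here the conclusion must hold for every position and not just on average, which is why we need linear growth.

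\begin{lemma}[Splitting]\label{split}
Let $\alpha\in(0,1)$, and let $d$ be sufficiently large in terms of $\alpha$. Let $h$ be admissible on $V$, where $|V|\le d$, and suppose that $|B(j,t)|\le3(t+1)$ for all $j$ and $t\ge0$. Then there are disjoint $G,Z\subseteq V$ with $\big||G|-|V|/3\big|\le\alpha d$ and $|Z|\le\alpha d$ such that
\[
r(j\mid G\cup Z)\ge r(j\mid Z)-\alpha\qquad\text{for every }j\in V\setminus(G\cup Z).
\]
\end{lemma}

\begin{proof}
Put $\kappa=\alpha/4$, $\beta=\alpha\kappa/2$ and $\zeta=\beta\kappa/24$. Given an integer $R_0\ge1$, choose an integer $R_1\ge\max\{R_0,2/\kappa\}$ such that
\begin{equation}\label{hoeff}
\sum_{t\ge R_1}\exp\Big(-\frac{2(\kappa t-1)^2}{3R_0(t+1)}\Big)\le\frac{\kappa}{4R_0}.
\end{equation}
Then choose $R_2\ge R_1$ large in terms of $R_1$, as required in Step 3.

\medskip\noindent\emph{Step 1: clusters.}
Define $r_R$ like $r$, but allow only parts of size at most $R$. The number $r_R(V)$ lies in $[0,d]$ and is nonincreasing in $R$. Iterating $R_0\mapsto R_2$ at most $\lceil1/\zeta\rceil$ times, we find $R_0$, bounded in terms of $\alpha$, with
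\[
r_{R_0}(V)-r_{R_2}(V)\le\zeta d .
\]
Fix a partition attaining $r_{R_0}(V)$, and call its parts \emph{clusters}. Each cluster $C$ has diameter at most $h(C)\le|C|\le R_0$. Write $W^+$ for the union of the clusters that meet $W$. For a union of clusters $U$, put
\[
g(U)=\sum_{C\subseteq U}h(C)-r_{R_2}(U).
\]
This function is nonnegative and superadditive on disjoint sets, hence monotone. Also $g(V)\le\zeta d$.

\medskip\noindent\emph{Step 2: the set $G$.}
Call $i$ \emph{exposed} if $g(B(i,2t)^+)\ge\beta t$ for some integer $t\ge R_1$, and fix one such $t$ for each exposed $i$. Go through the balls $B(i,3t)$ in order of decreasing radius, greedily selecting disjoint balls $B(i_a,3t_a)$. They contain the sets $B(i_a,2t_a)^+$, so $\beta\sum_at_a\le\zeta d$. The balls $B(i_a,7t_a)$ cover every cluster with an exposed point. These clusters therefore have total size at most $24\sum_at_a\le\kappa d$.

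Form $G_0$ by taking each cluster independently with probability $1/3-\kappa$. Call $i$ \emph{crowded} if $|G_0\cap B(i,t)|>(1-2\kappa)t$ for some integer $t\ge R_1$. The mean of $|G_0\cap B(i,t)|$ is at most $(1-3\kappa)t+1$, and $\sum_C|C\cap B(i,t)|^2\le3R_0(t+1)$. By Hoeffding's inequality and \eqref{hoeff}, the clusters with a crowded point have expected total size at most $\kappa d/4$. The variance of $|G_0|$ is at most $R_0d$.

For large $d$ we can thus fix $G_0$ so that these clusters have total size at most $\kappa d$, and $|G_0|$ is within $\kappa d$ of its mean. Obtain $G$ from $G_0$ by removing all clusters with an exposed or crowded point. Then $\big||G|-|V|/3\big|\le4\kappa d=\alpha d$.

\medskip\noindent\emph{Step 3: the set $Z$.}
Start with $Z=\emptyset$. While some $j\notin G\cup Z$ satisfies
\begin{equation}\label{violate}
r(j\mid Z)>r\big(j\mid(G\cup Z)\cap B(j,R_1)\big)+\alpha ,
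\end{equation}
add it to $Z$. We claim that at the end
\begin{equation}\label{charge}
\alpha|Z'|/2\le g\big(B(Z',R_1)^+\big)\qquad\text{for every }Z'\subseteq Z.
\end{equation}

We use ball carving \cite{Awe85}. Pick $j\in Z'$, and take the least integer $u\ge0$ with
\[
|Z'\cap B(j,4R_1(u+1))|\le2\,|Z'\cap B(j,4R_1u)| .
\]
Output $Z'\cap B(j,4R_1u)$, delete the larger ball from $Z'$, and repeat. Minimality gives $2^u\le3(4R_1u+1)$, so $u$ is bounded in terms of $R_1$. The output sets $Z_a$ contain at least half of the original $Z'$, and their mutual distances exceed $4R_1$. So the sets $W_a=B(Z_a,R_1)^+$ are disjoint. Their sizes are bounded in terms of $R_1$ alone, and we take $R_2$ to be such a bound.

Put $G_a=G\cap W_a$. Both $G_a$ and $W_a\setminus G_a$ are unions of clusters, and $r_{R_2}(W_a)=r(W_a)$. Hence
\[
g(W_a)\ge r(G_a)+r(W_a\setminus G_a)-r(W_a)\ge r(G_a)-r(G_a\mid Z\cap W_a).
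\]
Expand the last difference by inserting the elements of $Z\cap W_a$ in the order in which they joined $Z$. An element $j$ whose predecessors in $W_a$ form the set $I$ contributes
\[
r(G_a\mid I)-r(G_a\mid I+j)=r(j\mid I)-r(j\mid I\cup G_a)\ge0 .
\]
If $j\in Z_a$, then $B(j,R_1)\subseteq W_a$, so this contribution is at least $\alpha$ by \eqref{violate} and submodularity. Thus $g(W_a)\ge\alpha|Z_a|$. Summing over $a$ proves \eqref{charge}.

In particular, $|Z|\le2\zeta d/\alpha\le\alpha d$. Now let $i\in G$, and let $t\ge R_1$ be an integer. As $i$ is not exposed, \eqref{charge} gives $|Z\cap B(i,t)|\le\kappa t$. As $i$ is not crowded either,
\begin{equation}\label{sparseball}
|(G\cup Z)\cap B(i,t)|\le(1-\kappa)t\le t-2 .
\end{equation}

\medskip\noindent\emph{Step 4: independence.}
Let $j\notin G\cup Z$, and let $J$ be its part in an optimal partition of $(G\cup Z)+j$. By \eqref{part}, it is enough to show that $r(j\mid J-j)\ge r(j\mid Z)-\alpha$. This is clear if $J-j\subseteq Z$.

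Otherwise pick $i\in J\cap G$. The diameter of $J$ is at most $|J|$, so $B(i,|J|)$ contains at least $|J|-1$ points of $G\cup Z$. By \eqref{sparseball}, $|J|<R_1$. Hence $J-j\subseteq(G\cup Z)\cap B(j,R_1)$, and the bound follows because \eqref{violate} fails for $j$.
\end{proof}

Apply the lemma with $\alpha=\gamma/8$. Let $U_0=\{j\in V:r(j\mid G\cup Z)=0\}$ and $F=V\setminus U_0$. By submodularity, $r(U_0)=r(G\cup Z)$, and
\begin{equation}\label{omega}
\omega_j:=r(j\mid U_0)=r(j\mid G\cup Z)>0,\qquad r(j\mid Z)\le\omega_j+\alpha\qquad(j\in F).
\end{equation}
Split $F$ as evenly as possible into $F_1$ and $F_2$. Put $U_1=Z\cup F_1$ and $U_2=Z\cup F_2$. Then $r(U_i)\le|V|/3+2\alpha d+1$ for $i=0,1,2$. Writing $\lambda(U)=L-r(U)$, we get from \eqref{slack} that
\begin{equation}\label{room}
\lambda(Z)\ge\lambda(U_i)\ge\gamma d/12-1\ge2\qquad(i=0,1,2).
\end{equation}

\subsection{Interchangeable sets of columns}

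We will use the following count repeatedly. Let $k/M\le p\le k$, $q\le p$ and $\lambda\ge0$. Then
\begin{equation}\label{count}
\text{a set of size at most $kQ^{\lambda+o(1)}$ supports at most $Q^{\lambda q+o(p)}$ multisets of size $q$.}
\end{equation}
This follows from $\binom{a+q}q\le(\mathrm e(a+q)/q)^q$ and $(k/q)^q\le(\mathrm eM)^p$.

\begin{lemma}\label{spread}
Let $\lambda\ge2$ and $k/M\le p\le k$. Let $P$ be uniform in a family of at least $Q^{(\lambda-o(1))p}$ subsets of size $p$ of a set of size at most $kQ^{\lambda+o(1)}$. Then $\E|P\cap W|=o(p)$ for every set $W$ with $|W|\le kQ$.
\end{lemma}

\begin{proof}
Fix $\xi>0$. By \eqref{count}, at most $Q^{(\lambda-\xi+o(1))p}$ of the subsets have $\xi p$ or more elements in $W$. This is an $o(1)$ fraction of the family.
\end{proof}

For $P\subseteq E$ and $U\subseteq V$, define
\[
\Bx_U(P)=\{e\in E:v_j(e)\in v_j(P)\text{ for all }j\in U\}.
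\]
The \emph{$U$-profile} of $P$ consists of $|P|$ and the vectors $\pi_j\one_P$, for all $j\in U$ and all dead $j$. Within a family of sets, a \emph{$U$-class} consists of all members with a given $U$-profile. Every member of the $U$-class of $P$ lies inside $\Bx_U(P)$.

\begin{lemma}\label{family}
There is a family $\cK$ of subsets of $E$ of size at most $k$ that is closed under taking subsets, contains a $k$-set, and has the following properties for all $P\in\cK$ and $U\subseteq V$.
\begin{enumerate}
\item[(a)] $|\Bx_U(P)|\le kQ^{\lambda(U)+o(1)}$, and $|v_j(\Bx_U(P))|\le kQ^{r(j\mid U)+o(1)}$ for $j\in V\setminus U$.
\item[(b)] If $|P|=p\ge k/M$, then the $U$-class of $P$ in $\cK$ has $Q^{(\lambda(U)+o(1))p}$ members.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be a uniform $k$-subset of $E$. If $e\in\Bx_U(X)$, then there are a partition of $U$ into parts $J$ and distinct columns $e_J\in X$ with $v_J(e_J)=v_J(e)$. Any $q$ given distinct columns all lie in $X$ with probability at most $(k/|E|)^q$. So \eqref{fibre} and a union bound give
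\[
\Pr[e\in\Bx_U(X)]\le Q^{-r(U)+o(1)} .
\]
Thus the first bound in (a) holds for $X$ in expectation.

For the second bound, take $J$ as in \eqref{part}. We have $|v_j(\Bx_U(X))|\le|v_J(\Bx_{J-j}(X))|$. Membership of $e$ in the latter box depends only on $v_J(e)$. So the expectation is at most $kQ^{h(J)-r(J-j)+o(1)}\le kQ^{r(j\mid U)+o(1)}$.

Start with all sets of size at most $k$ for which each quantity in (a) is at most $\log Q$ times its expectation for $X$. This family satisfies (a) and is closed under taking subsets. By Markov's inequality, it contains a $1-o(1)$ fraction of all $k$-sets.

For $k/M\le p\le k$, let $\Pi_{U,p}$ be the number of $U$-profiles of $p$-subsets of $E$. A profile is determined by the multisets of values of $v_J$, over the parts $J$ of an optimal partition of $U$, and by the multisets of dead labels. So $\Pi_{U,p}\le Q^{(r(U)+o(1))p}$ by \eqref{count}.

Whenever, for such a $p$, the current family has a nonempty $U$-class of $p$-sets with fewer than
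\[
\frac{(|E|/k)^p}{\Pi_{U,p}\,(\log Q)^p}
\]
members, delete these members and all their supersets. Each profile causes at most one deletion. So the fraction of all $k$-sets deleted is at most $2^d\sum_{p\ge1}(\log Q)^{-p}=o(1)$. The surviving family satisfies the lower bound in (b). The upper bound follows from (a) and \eqref{count}.
\end{proof}

Fix a $k$-set $X_0\in\cK$, and put $\Omega=\Bx_Z(X_0)$. From now on, $\cK$ denotes only the members contained in $\Omega$. Their $U$-classes are unchanged when $U\supseteq Z$, and we use no other classes. By Lemma \ref{family} and \eqref{omega}, $\cK$ has $Q^{(\lambda(Z)+o(1))k}$ members of size $k$, and
\begin{equation}\label{Omega}
|\Omega|\le kQ^{\lambda(Z)+o(1)},\qquad|v_j(\Omega)|\le kQ^{\omega_j+\alpha+o(1)}\quad(j\in F).
\end{equation}

Call a vector $\z$ \emph{flat} if $\|\z\|_\infty\le Q^{o(1)}$ and $\z=\z'+\z''$, where both terms are supported in $\Omega$ and
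\[
\|\z'\|_1=O(k),\qquad\|\z''\|_1=O(k/M),\qquad\|\pi_j\z'\|_\infty\le Q^{\alpha-\omega_j+o(1)}\quad(j\in F).
\]
A linear combination of $O(1)$ flat vectors with bounded coefficients is flat.

\begin{lemma}[Imitation]\label{imitate}
For each $P\in\cK$ there is a flat vector $\z_P\ge0$ with $\|\z_P\|_1=|P|$ and $\pi_j\z_P=\pi_j\one_P$ for all $j\in[d]\setminus F$.
\end{lemma}

\begin{proof}
We recurse on $p=|P|$. If $p<k/M$, take $\z_P=\one_P$ and count it as part of $\z''$.

Otherwise let $P'$ be uniform in the $U_0$-class of $P$. For $j\in F$, call a label \emph{heavy} if its entry in $\E[\pi_j\one_{P'}]$ exceeds $Q^{\alpha-\omega_j}$. Position $j$ has at most $kQ^{\omega_j-\alpha}$ heavy labels. All labels of $P'$ in that position lie in $v_j(\Bx_{U_0}(P))$, which has size at most $kQ^{\omega_j+o(1)}$.

By \eqref{count}, the number of possible vectors $\pi_j\one_{P'}$ with mass at least $p/(2d)$ on heavy labels is at most
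\[
Q^{\omega_jp-\min\{\alpha,\omega_j\}p/(2d)+o(p)} .
\]
Each such vector specifies one $(U_0+j)$-class, which has at most $Q^{(\lambda(U_0)-\omega_j+o(1))p}$ members. Since $\omega_j>0$, these classes make up an $o(1)$ fraction of the choices of $P'$.

Let $P''$ be the set of columns of $P'$ with a heavy label in some position of $F$. We have shown that $|P''|\le p/2$ with probability at least $1/2$. Define
\[
\z_P=\E\big[\one_{P'\setminus P''}+\z_{P''}\ \big|\ |P''|\le p/2\big],
\]
and count the first term as part of $\z'$. The required equalities follow by induction.

The first term adds at most $2Q^{\alpha-\omega_j}$ to each entry of $\pi_j\z'$, and at most $1$ to each entry of $\z_P$. The recursion has depth $O(\log M)$. The final sets contribute total mass at most $k/M$. So $\z_P$ is flat.
\end{proof}

\subsection{Building the two vectors}

Put $T=\lfloor2L\rfloor+1$, and from now on let $p=\lceil k/T\rceil$. Let $\cX$ be a family of $k$-sets in $\cK$. An \emph{$\cX$-cycle} is a signed sum $\x$ of $2T$ indicators of members of $\cX$ such that $\pi_j\x=0$ for all $j\in F$. A \emph{handle} of $\x$ is a $p$-set in $\cK$ on which $\x$ equals $1$.

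\begin{lemma}\label{cycle}
If $\cX$ contains at least a quarter of the $k$-sets in $\cK$, then some member of $\cX$ contains a handle of an $\cX$-cycle.
\end{lemma}

\begin{proof}
Form a bipartite multigraph whose two sides are the $U_1$-classes and the $U_2$-classes of $k$-sets in $\cK$. Each $X\in\cX$ is an edge joining its two classes. By Lemma \ref{family}(b), the average degree on side $i$ is at least $Q^{(\lambda(U_i)-o(1))k}$. Repeatedly delete vertices whose degree is below a third of the original average on their side. At least a third of the edges survive.

Run a $T$-step random walk from a fixed surviving vertex, and let $X_1,\dots,X_T$ be its edges. By Lemma \ref{spread} and \eqref{room}, each $X_t$ meets the union of its predecessors in $o(k)$ columns on average. So, with probability $1-o(1)$, there are at most $2k$ pairs $(t,e)$ for which $e$ lies in $X_t$ and in some $X_{t'}$ with $t'\ne t$. Call such walks \emph{good}.

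Each walk has probability at most $Q^{-(2-o(1))Tk}$, and there are at most $Q^{(L+o(1))k}$ vertices. So at least $Q^{(2T-L-o(1))k}$ good walks end at the same vertex. Fix one of them, $X'_1,\dots,X'_T$, and let $W=\bigcup_tX'_t$.

The number of sequences $(X_t)$ with $\sum_t|X_t\setminus W|\le3k$ is at most
\[
2^{T|W|}\Big(\frac{\mathrm eT|E|}{3k}\Big)^{3k}=Q^{(3L+o(1))k}.
\]
Since $2T-L>3L$, some good walk $X_1,\dots,X_T$ with the same endpoint has $\sum_t|X_t\setminus W|>3k$. Put
\[
\x=\sum_{t=1}^T(-1)^t(\one_{X_t}-\one_{X'_t}).
\]

For $j\in F_i$, the vector $\pi_j\one_X$ is determined by the endpoint of $X$ on side $i$. The contributions of interior vertices cancel within each walk, and those of the two ends cancel between the walks. So $\x$ is an $\cX$-cycle. More than $k$ columns lie outside $W$ and in exactly one $X_t$. Some $X_t$ contains $p$ of them, and they form a handle of $\x$ or of $-\x$.
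\end{proof}

Imitating a cycle costs no more than its own $\ell_1$ norm. To make a strict saving, we join two cycles along handles with the same profile.

\begin{lemma}\label{gain}
For every $W\subseteq[n]$ with $|W|\le kQ$, there are a vector $\y$ and a flat vector $\z$ such that:
\begin{itemize}
\item $|\supp\y|\le4Tk$, $\|\y\|_\infty\le4T$ and $|W\cap\supp\y|=o(k)$;
\item $\pi_j\y=0$ for $j\in F$, and $\pi_j\y=\pi_j\z$ for $j\in[d]\setminus F$;
\item $\|\z\|_1\le\|\y\|_1-p$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{spread} and Markov's inequality, at least half of the $k$-sets in $\cK$ meet $W$ in $o(k)$ columns. Let $\cX$ be the family of these sets. At least half of its members contain a handle of an $\cX$-cycle, since otherwise Lemma \ref{cycle} would apply to the rest.

A given $p$-set lies in at most $Q^{\lambda(Z)(k-p)+o(k)}$ subsets of $\Omega$ of size $k$. So there are at least $Q^{(\lambda(Z)-o(1))p}$ handles. By \eqref{count} and Lemma \ref{family}(b), the $p$-sets in $\cK$ form at most $Q^{(\lambda(Z)-\lambda(U_0)+o(1))p}$ different $U_0$-classes. Hence one class contains at least $Q^{(\lambda(U_0)-o(1))p}$ handles.

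For each handle $P$ in this class, fix an $\cX$-cycle $\x_P$ that equals $1$ on $P$. Choose two of these handles, $P$ and $P'$, independently and uniformly. By Lemma \ref{spread}, the expectation of
\[
|P\cap\supp\x_{P'}|+|P'\cap\supp\x_P|
\]
is $o(k)$. Fix a pair for which this sum is $o(k)$, and put
\[
\y=\x_P-\x_{P'},\qquad\y^\circ=\y-\one_P+\one_{P'} .
\]
With $o(k)$ exceptions, $\y$ equals $1$ on $P$ and $-1$ on $P'$. So $\|\y^\circ\|_1\le\|\y\|_1-2p+o(k)$. Since $P$ and $P'$ have the same $U_0$-profile, $\pi_j\y^\circ=\pi_j\y$ for all $j\notin F$.

The vector $\y^\circ$ has bounded integer entries and is supported on the union of $4T$ members of $\cK$. So we can write $\y^\circ=\sum_ic_i\one_{P_i}$, with $O(1)$ disjoint sets $P_i\in\cK$ and bounded coefficients. Take $\z=\sum_ic_i\z_{P_i}$, using Lemma \ref{imitate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
Let $N=\lfloor Q^{4\alpha}\rfloor$. Since $4\alpha=\gamma/2$, eventually $4TkN\le s\le kQ$. Apply Lemma \ref{gain} $N$ times to get pairs $(\y_a,\z_a)$, each time letting $W$ be the union of the supports of the earlier $\y_a$. For independent uniform signs $\xi_a$, put
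\[
\y=\sum_a\xi_a\y_a,\qquad\z=\sum_a\xi_a\z_a .
\]
Then $\y$ is $s$-sparse. Each $\y_a$ overlaps its predecessors in $o(k)$ columns, so $\|\y\|_1\ge\sum_a\|\y_a\|_1-o(Nk)$. Hence $\|\y\|_1-\|\z\|_1\ge Np/2$ for every choice of signs.

For $j\notin F$ we have $\pi_j(\y-\z)=0$. For $j\in F$ we have $\pi_j\y=0$, and Cauchy--Schwarz gives
\begin{align*}
\E\Big\|\sum_a\xi_a\pi_j\z'_a\Big\|_1
&\le\Big(|v_j(\Omega)|\sum_a\|\pi_j\z'_a\|_2^2\Big)^{1/2}\\
&\le\Big(kQ^{\omega_j+\alpha}\cdot NkQ^{\alpha-\omega_j}\Big)^{1/2}Q^{o(1)}=NkQ^{-\alpha+o(1)} .
\end{align*}
The second inequality uses \eqref{Omega} and flatness. The vectors $\z''_a$ have total norm $O(Nk/M)$.

Since $M=Q^{o(1)}$, inequality \eqref{round} now gives $\|A(\y-\z)\|_1=O(Nk/M)$ for some choice of signs. Also $\|\y-\z\|_\infty\le NQ^{o(1)}$. Divide both vectors by $Np/2$, and note that $Q^{o(1)}/k\le Q^{\gamma+o(1)}/s\le D^{1/d}/s$.
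\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem \ref{main}]
If no $c$ works, there is a sequence of counterexamples with $D=n/s\to\infty$ and $C_2\le D^{o(1)}$. The condition $s\ge\sqrt n$ says that $s\ge D$. Apply Theorem \ref{core} with $M=\lceil(1+C_2)\log D\rceil$.

Let the signal be $\y$, and let the noisy sketch be $\bm w=A\z$, with $\eta=\|A(\y-\z)\|_1$. The vector $\z$ is feasible for \eqref{P1}. So every minimizer has norm at most $\|\y\|_1-1$, and is at distance at least $1$ from $\y$. But $\sigma_s(\y)=0$, so the recovery guarantee bounds this distance by $C_2\eta=o(1)$. This is a contradiction.
\end{proof}

For codes, we start from the observation of Dimakis, Smarandache and Vontobel \cite{DSV12} that the entrywise absolute value of a real kernel vector lies in the fundamental cone. Our vector is only approximately in the kernel, so it needs a small repair.

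\begin{proof}[Proof of Theorem \ref{codes}]
Again take a sequence of counterexamples with $D=n/s\to\infty$. Put $\Delta=n/(2m)\ge D^{1-3/d}/2$. While some nonzero row has fewer than $\Delta$ ones, delete the columns that contain those ones. Each row is used at most once, so the remaining matrix $A$ has at least $n/2$ columns. A vector in its fundamental cone, padded with zeros, lies in the cone of $H$.

Theorem \ref{core} applies to $A$, with $\eps/2$ in place of $\eps$ and $M=\lceil\log D\rceil$. Put $\x=\y-\z$ and $S=\supp\y$. Then $|S|\le s$ and $\|\x_S\|_1-\|\x_{\bar S}\|_1\ge1$. For each nonzero row $i$ of $A$, with support $N_i$, let $\mu_i=\min\{|(A\x)_i|,\|\x\|_\infty\}$. Define
\[
\bm u=\sum_i\frac{\mu_i}{|N_i|-2}\one_{N_i},\qquad\bm f=|\x|+\bm u+\frac{\|\bm u\|_\infty}{\Delta-2}\one .
\]

Consider the left side of \eqref{cone} for row $i$. The vector $|\x|$ contributes at least $-\mu_i$, and the $i$th term of $\bm u$ contributes $\mu_i$. The rest of $\bm u$ contributes at least $-\|\bm u\|_\infty$, and the constant vector contributes at least $\|\bm u\|_\infty$. So $\bm f$ lies in the cone.

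Finally, $\|\bm u\|_1=O(\|A\x\|_1)=o(1)$. The constant vector has $\ell_1$ norm
\[
O\big(n\|\x\|_\infty/\Delta^2\big)=O(D^{7/d-1})=o(1).
\]
Thus $\|\bm f_S\|_1>\|\bm f_{\bar S}\|_1$, and the LP decoder fails on the error pattern $S$. This is a contradiction.
\end{proof}

\end{document}
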